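\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{\bf Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\e}{{\bf e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\BC}{B_{\mathbb{C}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

\title{Depth-Independent Robustness of Analytic Unrolled Networks That Descend on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
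\maketitle

\begin{abstract}
Unrolled networks can be trained under constraints that make each layer approach the optimum on average, and such networks have been observed to tolerate shifts in their inputs. It has been unclear whether the constraints imply this robustness: they control only averages, while $L$ layers with Lipschitz constant $K$ can amplify a perturbation by $K^L$. We prove that they do when the layers are uniformly analytic, the training distribution has a regular density, and the solution map is analytic near typical instances. If the population constraints hold with a fixed margin $\epsilon$, then all but a prescribed fraction of the instances are centers of balls on which the network converges exponentially at \emph{every} point. The radius is independent of the depth and inverse polynomial in the input dimension. No contraction, weight tying, noise injection or adversarial training is needed. After a distribution shift, the fraction of instances not solved to exponential accuracy is therefore bounded by a power of the Wasserstein distance plus a term that vanishes exponentially with depth. When $K(1-\epsilon)^4>1$, our range of powers is optimal up to its endpoint, and the guarantee fails both for ReLU layers and for analytic networks that are accurate only at the last layer. Finally, if the margin of layer $l$ decays like $l^{-\beta}$, a depth-independent radius exists for $\beta<1/2$ and need not exist for $1/2<\beta<1$.
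\end{abstract}

\section{Introduction}

Algorithm unrolling turns a fixed number of iterations of an optimization method into the layers of a neural network and learns their parameters from data \cite{gregor,monga}. The resulting solvers are often much faster than the methods they imitate, but their guarantees are weaker. A classical method converges on every problem in its class. A trained network is only known to be accurate on average over its training distribution, and learned reconstruction networks can fail under very small, well-chosen perturbations \cite{antun}.

Depth is a basic obstacle to closing this gap. If each of $L$ layers has Lipschitz constant $K>1$, accuracy at one input implies accuracy only within a distance of order $K^{-L}$. Such losses do occur. Linear transformers that minimize their training loss on regression problems can fail under Wasserstein shifts that are exponentially small in the depth \cite{gatmiry}.

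Hadou, NaderiAlizadeh and Ribeiro \cite{hadou} proposed to train unrolled networks under \emph{descending constraints}, which require every layer to shrink the mean distance to the optimum, or the mean gradient norm, by a factor $1-\epsilon$. They observed improved out-of-distribution (OOD) behavior and attributed it to the constraints. The framework has since been carried to constrained problems \cite{hadou26} and to transformers \cite{porras}. The OOD bounds in \cite{hadou,porras} say that each constraint survives a shift up to an error proportional to a distance between the two distributions. For this to hold, the distance must control functions of the layer outputs, which themselves depend on the input. Total variation does so, but it can be maximal for arbitrarily small perturbations. For the Wasserstein distance the factor $K^L$ reappears, and we show below that the bound can then fail. This leaves open whether descent on average gives any robustness that persists at large depth.

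Other works obtain robustness by adding structure. Safeguarding falls back on a classical algorithm at execution time \cite{heaton}, randomized smoothing certifies a noise-averaged version of the network \cite{cohen}, and distributionally robust training changes the objective \cite{ranjan}. Weight tying restores robustness for the linear transformers in \cite{gatmiry}. The bounds in \cite{wei} avoid an exponential dependence on depth through stability quantities evaluated over the whole adversarial neighborhood. Closest to our technique, \cite{kalavasis} transfers the error of polynomial predictors between distributions using anti-concentration. Its constants are exponential in the degree, and the degree of a deep nonlinear network can itself be exponential in $L$.

In this paper, we show that the descending constraints suffice when the layers are analytic. Throughout, we assume uniform analytic bounds on the layers, a training distribution with a regular density, and a solution map that is analytic near typical instances. The layers can be untied, arbitrarily wide and expansive. Our contributions are the following.
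\begin{itemize}
\item We prove that descent of the population mean implies exponential convergence on entire balls around most instances. The radius does not depend on the depth and is inverse polynomial in the input dimension (Section~\ref{sec:main}).
\item We derive an OOD bound in the Wasserstein distance that is uniform in depth. A shift costs a fraction of the instances, and the rest are solved with no error floor (Section~\ref{sec:ood}).
\item We give a certificate computed from clean validation data, with a radius inverse polynomial in the depth (Section~\ref{sec:finite}). We also allow margins that decay like $l^{-\beta}$ with $\beta<1/2$ (Section~\ref{sec:slow}).
\item We verify the assumptions for smooth residual networks (Section~\ref{sec:case1}). For $K(1-\epsilon)^4>1$, we show that neither layerwise descent nor analyticity can be dropped, and that the Wasserstein exponent and the threshold $1/2$ cannot be raised (Section~\ref{sec:case2}).
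\end{itemize}

\section{Problem Formulation}\label{sec:PF}

An instance $\x\in\X\subseteq\R^p$ specifies an objective $f(\cdot;\x)$ with minimizer $\y^*(\x)\in\Y\subseteq\R^d$. An unrolled network produces the estimates
\begin{equation}\label{eq:net}
\y_l(\x)=\phi_l\big(\y_{l-1}(\x),\x\big),\qquad l=1,\dots,L,
\end{equation}
where $\phi_l(\y,\x)=\phi(\y+{\bf n}_l,\x;{\bf W}_l)$ has weights ${\bf W}_l$. We call $(\y_0,{\bf n}_1,\dots,{\bf n}_L)$ the \emph{seed}. It is independent of $\x$, and the noise vectors ${\bf n}_l$ may be zero. The error at layer $l$ is $\e_l(\x)=\y_l(\x)-\y^*(\x)$. Norms are Euclidean. Unless stated otherwise, probabilities are over the seed and the training distribution $D$ of $\x$.

With $\gamma=1-\epsilon\in(0,1)$, the two descending constraints of \cite{hadou} are
\begin{align}
\E\|\nabla f(\y_l;\x)\|&\le\gamma\,\E\|\nabla f(\y_{l-1};\x)\|,\tag{CI}\label{eq:CI}\\
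\E\|\e_l\|&\le\gamma\,\E\|\e_{l-1}\|.\tag{CII}\label{eq:CII}
\end{align}
We use them only through the inequality
\begin{equation}\label{eq:D}
\E\|\e_l\|\le R\,\gamma^l,\qquad 0\le l\le L.\tag{D}
\end{equation}
The constraints \eqref{eq:CII} give \eqref{eq:D} with $R=\E\|\e_0\|$. If the objectives are unconstrained and $\tau$-strongly convex, \eqref{eq:CI} gives it with $R=\E\|\nabla f(\y_0;\x)\|/\tau$.

Inequality \eqref{eq:D} allows the last layer to fail on a set of probability about $\gamma^L$. Such a set is negligible under $D$, but it might come exponentially close to every instance, in which case a tiny perturbation always defeats the network. Our goal is to decide when this can happen.

\begin{remark}
Our results concern the network for which \eqref{eq:D} holds, so the seed must have the same distribution at execution as in the constraints. If \eqref{eq:CII} holds only up to an additive slack $\zeta$, as in the learning guarantee of \cite{hadou}, then \eqref{eq:D} holds with $2R$ in place of $R$ as long as $R\gamma^L\ge\zeta/\epsilon$. Section~\ref{sec:finite} gives a guarantee that needs no population constraint.
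\end{remark}

\section{Robustness of Descending Networks}

We first state the assumptions and then give the main theorem and its consequences. We write $B(\x,r)$ and $\BC(\x,r)$ for open real and complex balls. For a real set $\mathcal S$, we let $\mathcal S^+$ be the union of the complex unit balls centered in $\mathcal S$.

\subsection{Analytic Layers and Regular Distributions}

\begin{assumption}\label{A1}
There is $K>1$ such that, for every seed, the following holds. The estimates $\y_l(\x)$ lie in $\Y$ for all $\x\in\X$ and $0\le l\le L$. Each $\phi_l$ extends holomorphically to $\Y^+\times\X^+$ and satisfies there
\[
\|\phi_l(\y,\x)-\phi_l(\y',\x')\|\le K\|\y-\y'\|+\|\x-\x'\|.
\]
\end{assumption}

\begin{assumption}\label{A2}
The distribution $D$ has a density $q$. Call $\x$ \emph{$s$-regular} if $B(\x,s)\subseteq\X$, $q\ge q(\x)/2$ on $B(\x,s)$, and $\y^*$ extends from this ball to a holomorphic $1$-Lipschitz map on $\BC(\x,s)$. There is $\Lambda$ such that, for each $s\in(0,1]$, the instance $\x\sim D$ is $s$-regular with probability at least $1-\Lambda s$.
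\end{assumption}

The unit radius and the unit Lipschitz constants in $\x$ are a choice of units. If the neighborhoods have radius $\rho$ and those constants are at most $H\ge1$, we pass to the variables $\y/\rho$ and $H\x/\rho$, which leaves $K$ unchanged. In suitable units, Assumption~\ref{A1} therefore holds for noise-free layers that are jointly real-analytic in the state, input and weights, when these range over compact convex sets. This includes sigmoid, softplus, GELU, polynomial and softmax-attention layers. It excludes ReLU and exact soft thresholding.

Assumption~\ref{A2} allows uniform distributions on boxes and arbitrary data with Gaussian jitter. Some condition on $D$ is necessary. If $D$ lives on a hyperplane, a linear network can multiply the normal coordinate of $\x$ by $K$ at every layer without affecting any constraint.

\subsection{Worst-Case Convergence Guarantees}\label{sec:main}

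We say that the network is \emph{$(r,m,\mu)$-robust} at $\x$, for a given seed, if $B(\x,r)\subseteq\X$ and
\begin{equation}\label{eq:robust}
\sup_{\x'\in B(\x,r)}\|\e_l(\x')\|\le2\mu^l\quad\text{for all } m\le l\le L.
\end{equation}
The error at $\x'$ is measured against the solution of the perturbed problem, and $\x'$ may be chosen with knowledge of the weights and the seed.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and inequality \eqref{eq:D} hold, and fix $\gamma<\lambda<\mu<1$. There is a constant $C$, depending only on $K,\gamma,\lambda,\mu$, such that for every integer $m$ with $C\le m\le L$ the network is $(r,m,\mu)$-robust at $\x$ with radius
\[
r=K^{-m}(2p)^{-C},
\]
except with probability at most
\[
C\big(R(\gamma/\lambda)^m+\Lambda K^{-m}\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a target failure probability $\eta$, it suffices to take $m$ of order $\log(2+(R+\Lambda)/\eta)$. The radius is then inverse polynomial in $p$, $R$, $\Lambda$ and $1/\eta$, for every depth $L\ge m$. Only the first $m$ layers contribute their Lipschitz constants. The worst-case rate $\mu$ can be arbitrarily close to the trained rate $\gamma$.

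The proof has three steps. First, descent forces each late layer to almost fix the solution on typical instances, a property observed for LISTA in \cite{chen}. Analyticity spreads this smallness, and that of the error, over a complex ball at the cost of a fixed factor in its radius. Second, an error that is exponentially small at layer $l$ needs a number of layers proportional to $l$ to become large. The radius thus has to shrink only when the depth is \emph{multiplied} by a constant, so it decays polynomially. Third, the set of slow instances shrinks exponentially. It soon becomes too small to fill half of any ball of the current radius, and from then on the argument can be centered at every nearby point.

\begin{remark}
The theorem does not assert stability of the hidden states. A coordinate that vanishes on every trajectory may be multiplied by $K$ at each layer. The constants are also large: for small $\epsilon$ and the choice $\lambda=\gamma^{2/3}$, $\mu=\gamma^{1/3}$, our proof gives a power of $p$ of order $\log(2K)/\epsilon$. The result describes how robustness scales and is not a numerically useful bound for a ten-layer network.
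\end{remark}

\subsection{Out-of-Distribution Shifts}\label{sec:ood}

Let $\Was$ denote the $1$-Wasserstein distance, and define
\begin{equation}\label{eq:theta}
\theta=\min\left\{\frac12,\ \frac{\log(1/\gamma)}{\log(K/\gamma)}\right\}.
\end{equation}
We allow a shift to reweight the training distribution and then transport it.

\begin{corollary}\label{cor:ood}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and inequality \eqref{eq:D} hold, and let $0<\vartheta<\theta$. There are $\mu<1$ and $C$, depending only on $K,\gamma,\vartheta$, such that
\begin{multline*}
\Prob_{\x\sim D'}\big[\|\e_L(\x)\|>2\mu^L\big]\\
\le C\,\Gamma\,(R+\Lambda+p^C)\big(\mu^L+\Was(\widetilde D,D')^\vartheta\big)
\end{multline*}
for all $\Gamma\ge1$ and all distributions $D',\widetilde D$ on $\X$ with $\widetilde D\le\Gamma D$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

The basic case is $\widetilde D=D$ and $\Gamma=1$. The distribution $D'$ may be singular and may depend on the weights. The corollary concerns the last layer, whereas the convergence bounds in \cite{hadou,porras} concern the best layer. Moreover, the size of the shift affects only how many instances are lost. It does not limit the accuracy on the others.

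\subsection{Certificates from Finitely Many Samples}\label{sec:finite}

Inequality \eqref{eq:D} depends on exponentially rare events, which a small sample cannot detect. The first two steps of the proof need only the probability of one observable event.

\begin{theorem}\label{thm:finite}
Let a fixed network satisfy Assumptions~\ref{A1} and~\ref{A2}, and fix $0<\lambda<\mu<1$. There is $C=C(K,\lambda,\mu)$ such that the following holds for each integer $m$ with $C\le m\le L$. Let $\widehat\eta$ be the fraction of $N$ independent validation runs under $D$ in which $\|\e_l\|>\lambda^l$ for some $m\le l\le L$. With probability at least $1-\delta$ over these runs, the network is $(r,m,\mu)$-robust at a new instance with
\[
r=\frac{K^{-m}}{p}\Big(\frac{m}{2L}\Big)^{C},
\]
except with probability at most
\[
C\log\Big(\frac{2L}{m}\Big)\bigg(\widehat\eta+\sqrt{\frac{\log(1/\delta)}{2N}}\bigg)+C\Lambda K^{-m}.
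\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

If the validation averages satisfy \eqref{eq:D} and $\lambda>\gamma$, Markov's inequality gives $\widehat\eta\le R(\gamma/\lambda)^m/(1-\gamma/\lambda)$. Thus descent observed on clean data certifies robustness to adversarial perturbations, without evaluating a Jacobian or a perturbed input.

\subsection{Vanishing Margins}\label{sec:slow}

Margins can also depend on the layer, as in \cite{porras}. If the margin in \eqref{eq:CII} is at least a constant times $l^{\alpha-1}$, where $0<\alpha<1$, then for some $\gamma<1$,
\begin{equation}\label{eq:Da}
\E\|\e_l\|\le R\,\gamma^{l^\alpha},\qquad0\le l\le L.
\end{equation}

\begin{theorem}\label{thm:slow}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and inequality \eqref{eq:Da} hold with $1/2<\alpha<1$. For all $\mu\in(\gamma,1)$ and $\eta>0$ there are $m$ and $r>0$, depending only on $K,\gamma,\mu,\alpha,R,\Lambda,p,\eta$, such that, with probability at least $1-\eta$,
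\[
\sup_{\x'\in B(\x,r)}\|\e_l(\x')\|\le\mu^{l^\alpha}\quad\text{for all }m\le l\le L.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

Here we do not claim polynomial dependence on $p$. The threshold comes from comparing two quantities. By layer $l$ the radius has been reduced about $l^{1-\alpha}$ times, while the slow instances have probability exponentially small in $l^\alpha$. The third step of the proof works when $\alpha>1-\alpha$.

\section{Case Study I: Smooth Residual Networks for Least Squares}\label{sec:case1}

We check the assumptions on a version of the motivating example of \cite{hadou}. Let $f(\y;\x)=\frac12\|\x-{\bf A}\y\|^2$, where ${\bf A}$ has full column rank, so that $\y^*(\x)={\bf A}^\dagger\x$. Take $\X=\R^p$ and $\Y=\R^d$.

\subsection{Unrolled Solution}

Consider layers of arbitrary width of the form
\begin{equation}\label{eq:mlp}
{\bf E}_l\y+{\bf U}_l\x+{\bf V}_l\tanh({\bf P}_l\y+{\bf Q}_l\x+{\bf c}_l),
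\end{equation}
where all matrices have operator norm at most $\omega\ge1$. For large enough $\omega$, this class contains gradient descent. The noise-free constraints \eqref{eq:CII} are then feasible at every depth whenever $\epsilon$ is at most the reciprocal of the condition number of ${\bf A}^\top{\bf A}$.

Let $\rho=\pi/(8\omega)$. If the imaginary parts of $\y$ and $\x$ have norm less than $\rho$, every argument $z$ of $\tanh$ satisfies $|\operatorname{Im}z|<\pi/4$. There $|\cosh z|^2\ge\cos^2(\operatorname{Im}z)\ge1/2$, so $|\tanh'z|\le2$. Adding real noise to $\y$ does not affect this bound. Assumption~\ref{A1} holds with $K=\omega+2\omega^2$ after the change of units with this $\rho$ and $H=\max\{K,\|{\bf A}^\dagger\|\}$.

\subsection{Training Data and Robustness}

Let $\x=\x_0+\sigma{\bf g}$, where ${\bf g}$ is standard Gaussian and $\x_0$ is independent of it and otherwise arbitrary. For example, $\x_0$ may be uniform on a finite dataset. Put ${\bf S}=\E[\x-\x_0\mid\x]/\sigma^2$, so that $\E\|{\bf S}\|\le\sqrt p/\sigma$. For $\|{\bf w}\|<s$, Jensen's inequality gives
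\begin{align*}
\frac{q(\x+{\bf w})}{q(\x)}
&=\E\Big[e^{-\langle{\bf w},\x-\x_0\rangle/\sigma^2-\|{\bf w}\|^2/(2\sigma^2)}\,\Big|\,\x\Big]\\
&\ge e^{-s\|{\bf S}\|-s^2/(2\sigma^2)}.
\end{align*}
The ratio exceeds $1/2$ if $s\le\sigma/2$ and $s\|{\bf S}\|\le1/2$. By Markov's inequality, the density condition fails with probability at most $2s\sqrt p/\sigma$, a bound that is trivial for $s>\sigma/2$. The change of units only enlarges $\sigma$ and makes $\y^*$ $1$-Lipschitz. Assumption~\ref{A2} thus holds with $\Lambda=2\sqrt p/\sigma$.

Theorem~\ref{thm:main} now applies to \emph{any} weights in \eqref{eq:mlp} that satisfy \eqref{eq:CII}. The radius depends on neither the width nor the depth. Unlike randomized smoothing, the guarantee is for a single evaluation of the network.

\section{Case Study II: Fragile Networks}\label{sec:case2}

We next show what happens when a hypothesis is removed. Let $f(\y;\x)=\frac12\|\y\|^2$. Then $\y^*={\bf 0}$, the constraints \eqref{eq:CI} and \eqref{eq:CII} coincide, and any sensitivity to $\x$ is created by the network.

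\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$ and $K$ with $K\gamma^4>1$. The following families of noise-free networks exist. In each, $d\le3$, the states are uniformly bounded, and $D$ is uniform on a fixed box. The constants $p,R,\Lambda$ and $c_0>0$ are common to the family. Parts (a)--(c) provide a network for every sufficiently large $L$.
\begin{enumerate}[(a)]
\item \emph{Accuracy at the last layer only.} Assumptions~\ref{A1} and~\ref{A2} hold and $\E\|\e_L\|\le R\gamma^L$, but every instance is within $e^{-c_0L}$ of one with $\|\e_L\|\ge1$.
\item \emph{ReLU layers.} The constraints \eqref{eq:CII}, Assumption~\ref{A2} and, for real arguments, the Lipschitz bound of Assumption~\ref{A1} hold, but every instance is within $e^{-c_0L}$ of one with $\|\e_L\|\ge1$.
\item \emph{Slow descent.} Given $0<\alpha<1/2$, both assumptions hold and \eqref{eq:Da} holds with equality, but every instance is within $\exp(-c_0L^{1-\alpha})$ of one with $\|\e_L\|\ge1$.
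\item \emph{The exponent.} Given $\vartheta>\theta$, there is a sequence of infinitely deep networks that satisfy both assumptions and \eqref{eq:CII}, together with distributions $D'_j$, such that along the sequence
\[
\frac{\Prob_{D'_j}\big[\liminf_{l\to\infty}\|\e_l\|>0\big]}{\Was(D,D'_j)^\vartheta}\longrightarrow\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a) shows that the intermediate constraints carry information that the final loss does not. Part (b) shows that a Wasserstein version of \cite[Corollary III.1]{hadou} needs a hypothesis on the layers. The continuity assumption made there for fixed $\y$ holds trivially here, because $f$ does not depend on $\x$. Yet iterating its conclusion with zero slack would make the mean error after an $e^{-c_0L}$ shift exponentially small. Part (c) complements Theorem~\ref{thm:slow}. Letting $L\to\infty$ in part (d) shows that Corollary~\ref{cor:ood} is false for every $\vartheta>\theta$.

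\section{Conclusions}

For uniformly analytic layers, regular training densities and locally analytic solution maps, descent on average implies worst-case convergence near most instances, with a radius that does not deteriorate with depth. For small margins, the same is not true of final-layer accuracy or of general ReLU networks. These results give descending constraints a provable role in robustness and suggest pairing them with analytic activations. The endpoints $\vartheta=\theta$ and $\alpha=1/2$ remain open, as does the best dependence on the input dimension. It would also be useful to identify conditions under which piecewise linear architectures such as LISTA have a similar guarantee.

\appendices

\section{Propagation of Smallness}\label{app:small}

The two lemmas in this appendix are explicit forms of classical estimates; compare \cite{vessella}. We use the Brudnyi--Ganzburg inequality \cite{brudnyi}: if $V\subset\R^n$ is a convex body, $E\subseteq V$ has positive measure, and $P$ is a real polynomial of degree at most $k$, then
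\begin{equation}\label{eq:BG}
\sup_V|P|\le\big(4n|V|/|E|\big)^k\sup_E|P|.
\end{equation}
By ``half of a ball'' we mean a measurable subset with at least half its volume.

\begin{lemma}\label{lem:remez}
Let $P:\Cx^n\to\Cx^d$ be a polynomial of degree at most $k$. If $\|P\|\le\delta$ on half of $B({\bf 0},h)$, then $\|P\|\le(48n)^k\delta$ on $\BC({\bf 0},h)$.
\end{lemma}
\begin{proof}
Rescale so that $h=1$. Applying \eqref{eq:BG} to $\operatorname{Re}\langle P,{\bf a}\rangle$ for all unit vectors ${\bf a}\in\Cx^d$ gives $\|P\|\le(8n)^k\delta$ on the closed real ball.

Given ${\bf u}+\ii{\bf v}$ in the complex ball, define
\[
Q(t)=P\big(\tfrac{1-t^2}{2}{\bf u}+t{\bf v}\big).
\]
For $t\in[-1,1]$, the argument has norm at most $(1+t^2)/2\le1$ by the Cauchy--Schwarz inequality. Also $Q(\ii)=P({\bf u}+\ii{\bf v})$. Apply the maximum principle on the unit disc to the polynomial $z^{2k}Q((z+z^{-1})/2)$ at $z=-\ii(\sqrt2-1)$. This gives
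\[
\|Q(\ii)\|\le(1+\sqrt2)^{2k}(8n)^k\delta\le(48n)^k\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
Let $\nu\in(0,1)$, $\delta\in(0,1]$ and $\kappa_n=(48n)^{-1/(1-\nu)}$. Let $F$ be holomorphic on $\BC({\bf 0},h)\subset\Cx^n$ with $\|F\|\le1$. If $\|F\|\le\delta$ on half of $B({\bf 0},\kappa_nh)$, then $\|F\|\le5\delta^\nu$ on $\BC({\bf 0},\kappa_nh)$.
\end{lemma}
\begin{proof}
Choose $k\ge0$ with $\kappa_n^{k+1}<\delta\le\kappa_n^k$, and let $P$ be the Taylor polynomial of $F$ of degree $k$. By Cauchy's estimate on complex lines, the homogeneous term of degree $j$ has norm at most $\kappa_n^j$ on $\BC({\bf 0},\kappa_nh)$. Hence $\|F-P\|\le2\delta$ there, and $\|P\|\le3\delta$ on half of the real ball. Lemma~\ref{lem:remez} gives
\[
\|P\|\le3\delta\kappa_n^{-(1-\nu)k}\le3\delta^\nu
\]
on $\BC({\bf 0},\kappa_nh)$. Adding the remainder proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

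\subsection{Notation and Initialization}

We allow any $\alpha\in(0,1]$ so that the lemmas can be reused. Theorem~\ref{thm:main} needs $\alpha=1$. Given $0<\lambda<\mu<1$, choose $\nu\in(0,1)$ and $c\in(0,1]$ with
\begin{equation}\label{eq:nuc}
\lambda^\nu=\sqrt{\lambda\mu},\qquad(2K/\mu)^c\le(\mu/\lambda)^{1/4},
\end{equation}
and let $\kappa_n$ be as in Lemma~\ref{lem:small}. Take $m\le L$ large enough that
\begin{equation}\label{eq:m}
5(K+2)(\lambda/\mu)^{m^\alpha/4}\le1,\quad\mu^{m^\alpha}\le\tfrac14,\quad cm^\alpha\ge1.
\end{equation}
Set $s=(K-1)K^{-m}/8\le1/8$. From now on, ``regular'' means $s$-regular. Divide the layers into stages by
\begin{equation}\label{eq:stages}
l_0=m,\qquad l_{j+1}=l_j+\lfloor cl_j^\alpha\rfloor\ge l_j+cl_j^\alpha/2.
\end{equation}

For each seed, define
\[
G_l=\{\x\in\X:\|\e_i(\x)\|\le\lambda^{i^\alpha}\text{ for all }l\le i\le L\},
\]
and let $\eta_l=\Prob[\x\notin G_l]$. The sequence $\eta_l$ is nonincreasing and vanishes for $l>L$. If a random vector ${\bf w}\in B({\bf 0},s)$ is independent of $\x$ and the seed, then
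\begin{equation}\label{eq:avg}
\Prob[\x\text{ is regular},\ \x+{\bf w}\notin G_l]\le2\eta_l.
\end{equation}
To see this, condition on ${\bf w}$ and the seed, use $q(\x)\le2q(\x+{\bf w})$, and integrate over $\x$.

Fix a seed and a regular $\x$. We say that $\y_l$ and $\e_l$ are \emph{defined} at $\z\in\BC(\x,s)$ if the recursion \eqref{eq:net} with input $\z$ stays in $\Y^+$ through layer $l-1$. These points form an open set that contains $B(\x,s)$, and $\e_l$ is holomorphic on it. Whenever we bound $\e_l$ at a complex point, we also assert that it is defined there.

By induction on $l\le m$, every $\z\in\BC(\x,s)$ satisfies
\[
\|\y_l(\z)-\y_l(\x)\|\le s\frac{K^l-1}{K-1}<\frac18.
\]
Since $\y^*$ is $1$-Lipschitz, a regular $\x\in G_m$ therefore has
\begin{equation}\label{eq:init}
\|\e_m\|\le\tfrac14+\tfrac18+\tfrac18=\tfrac12\quad\text{on }\BC(\x,s).
\end{equation}

The amount by which layer $i$ moves the solution is
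\[
{\bf b}_i(\z)=\phi_i(\y^*(\z),\z)-\y^*(\z).
\]
This map is holomorphic and $(K+2)$-Lipschitz on $\BC(\x,s)$. At real points,
\begin{equation}\label{eq:breal}
\|{\bf b}_i\|\le K\|\e_{i-1}\|+\|\e_i\|.
\end{equation}
At a complex point where $\|\e_{i-1}\|\le1/2$, the state $\y_{i-1}$ is within $5/8$ of $\y^*(\x)\in\Y$. Thus $\e_i$ is defined there and
\begin{equation}\label{eq:step}
\|\e_i\|\le K\|\e_{i-1}\|+\|{\bf b}_i\|.
\end{equation}

\subsection{One Stage}

The next lemma shows that a single reduction of the radius controls about $cl^\alpha$ further layers.

\begin{lemma}\label{lem:stage}
Let $\x$ be regular and $m\le l\le L$. Let $\pi$ be an affine map with real coefficients that takes $\BC({\bf 0},h)\subset\Cx^n$ into $\BC(\x,s)$. Suppose that $\|\e_l\circ\pi\|\le1/2$ on $\BC({\bf 0},h)$ and that $\pi$ takes half of $B({\bf 0},\kappa_nh)$ into $G_l$. Then
\[
\|\e_i\circ\pi\|\le\mu^{i^\alpha}\le\tfrac14\quad\text{on }\BC({\bf 0},\kappa_nh)
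\]
for all $l\le i\le\min\{L,l+cl^\alpha\}$.
\end{lemma}
\begin{proof}
Put $g=l^\alpha$ and $\delta=\lambda^g\le1/4$. For $l<i\le L$, inequality \eqref{eq:breal} gives $\|{\bf b}_i\|\le(K+1)\delta$ on the nonempty set $G_l\cap B(\x,s)$. By the Lipschitz bound, $\|{\bf b}_i\|\le(K+2)(\delta+2s)\le K+2$ on $\BC(\x,s)$. Applying Lemma~\ref{lem:small} to $\e_l\circ\pi$ and to ${\bf b}_i\circ\pi/(K+2)$ yields
\[
\|\e_l\circ\pi\|\le5\delta^\nu,\qquad\|{\bf b}_i\circ\pi\|\le5(K+2)\delta^\nu
\]
on $\BC({\bf 0},\kappa_nh)$.

We proceed by induction on $k=i-l\le cg$. The induction hypothesis keeps the earlier errors below $1/2$, so \eqref{eq:step} applies to each of the $k$ steps. Using $k+1\le2^k$, \eqref{eq:nuc} and \eqref{eq:m}, we obtain
\begin{align*}
\|\e_{l+k}\circ\pi\|&\le5(K+2)(k+1)K^k\delta^\nu\\
&\le5(K+2)(2K/\mu)^k(\lambda/\mu)^{g/2}\mu^{g+k}\\
&\le5(K+2)(\lambda/\mu)^{g/4}\mu^{g+k}\le\mu^{g+k}.
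\end{align*}
Since $(l+k)^\alpha\le g+k$, the induction is complete.
\end{proof}

\subsection{Early Layers}

We first apply Lemma~\ref{lem:stage} along lines, where the reduction factor $\kappa_1$ does not depend on $p$. We then pass from most lines to a full ball through the homogeneous expansion, a classical device that goes back to Hartogs; see \cite{sibony}.

\begin{lemma}\label{lem:early}
Let $J\ge1$ and $h=s\kappa_1^J/(96p)$. Except with probability at most $\Lambda s+9\sum_{j<J}\eta_{l_j}$, the instance $\x$ is regular and
\[
\|\e_i\|\le2\mu^{i^\alpha}\le\tfrac12\quad\text{on }\BC(\x,h)
\]
for all $m\le i\le\min\{L,l_J\}$.
\end{lemma}
\begin{proof}
Put $h_j=s\kappa_1^j$. Let ${\bf v}$ and $t$ be independent and uniform on $B({\bf 0},1)\subset\R^p$ and $(-1,1)$. Given $\x$ and the seed, let $a_j$ be the probability that $\x+h_{j+1}t{\bf v}\notin G_{l_j}$. By \eqref{eq:avg} and Markov's inequality,
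\[
\Prob\Big[\x\text{ is regular},\ \sum_{j<J}a_j>\tfrac14\Big]\le8\sum_{j<J}\eta_{l_j}.
\]
Outside the stated exceptional probability, $\x$ is therefore regular, lies in $G_m$, and satisfies $\sum_{j<J}a_j\le1/4$. Fix such an instance and seed.

Call ${\bf v}$ good if, for every $j<J$, we have $\x+h_{j+1}t{\bf v}\in G_{l_j}$ for half of the values $t\in(-1,1)$. Condition $j$ fails for a fraction at most $2a_j$ of the vectors ${\bf v}$, so half of $B({\bf 0},1)$ is good. For a good ${\bf v}$, start from \eqref{eq:init} and apply Lemma~\ref{lem:stage} successively at $l_0,l_1,\dots$, with $\pi(z)=\x+z{\bf v}$ and radii $h_0,h_1,\dots$. This gives
\[
\|\e_i(\x+z{\bf v})\|\le\mu^{i^\alpha}\quad\text{for }|z|<h_J
\]
and all $m\le i\le\min\{L,l_J\}$.

Near $\x$, expand $\e_i(\x+{\bf w})=\sum_kP_{i,k}({\bf w})$ into homogeneous polynomials. Cauchy's estimate gives $\|P_{i,k}({\bf v})\|\le\mu^{i^\alpha}h_J^{-k}$ for every good ${\bf v}$. By Lemma~\ref{lem:remez} and homogeneity,
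\[
\|P_{i,k}({\bf w})\|\le\mu^{i^\alpha}\big(48p\|{\bf w}\|/h_J\big)^k,\qquad{\bf w}\in\Cx^p.
\]
For $\|{\bf w}\|<h$, the series thus converges and its sum has norm at most $2\mu^{i^\alpha}\le1/2$.

It remains to identify this sum with the network's error. If $\e_i$ is defined on all of $\BC(\x,h)$, the identity theorem shows that it equals the sum. It is then bounded by $1/2$, so $\e_{i+1}$ is defined on the same ball if $i<L$. By \eqref{eq:init}, this induction starts at $i=m$.
\end{proof}

\subsection{Late Layers}

\begin{lemma}\label{lem:late}
Fix $J\ge0$ with $l_J\le L$, and fix $0<h\le s$. Outside an event of probability at most
\begin{equation}\label{eq:late}
4\sum_{k\ge0}\big(2\kappa_p^{-k-1}\big)^p\,\eta_{l_{J+k}},
\end{equation}
the following implication holds. If $\x$ is regular and $\|\e_{l_J}\|\le1/2$ on $\BC(\x,h)$, then $\|\e_i\|\le\mu^{i^\alpha}$ on $B(\x,h/2)$ for all $l_J\le i\le L$.
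\end{lemma}
\begin{proof}
Let $a_k$ be the fraction of $B(\x,h)$ that lies outside $G_{l_{J+k}}$. By \eqref{eq:avg}, Markov's inequality and a union bound, outside an event of probability at most \eqref{eq:late} every regular $\x$ satisfies
\[
a_k\le\tfrac12\big(\kappa_p^{k+1}/2\big)^p\quad\text{for all }k\ge0.
\]
Take \emph{any} $\x'\in B(\x,h/2)$. The ball $B(\x',\kappa_p^{k+1}h/2)$ lies in $B(\x,h)$ and occupies the fraction $(\kappa_p^{k+1}/2)^p$ of it. Hence half of this ball lies in $G_{l_{J+k}}$. Also, $\|\e_{l_J}\|\le1/2$ on $\BC(\x',h/2)$. We can therefore apply Lemma~\ref{lem:stage} successively at the layers $l_{J+k}\le L$, with $\pi(\z)=\x'+\z$ and radii $\kappa_p^kh/2$. Evaluating its conclusions at $\z={\bf 0}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha=1$ and $\xi=\gamma/\lambda$. Conditions \eqref{eq:m} hold once $m\ge C$. By \eqref{eq:D} and Markov's inequality,
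\begin{equation}\label{eq:eta}
\eta_l\le R\xi^l/(1-\xi).
\end{equation}
Let $J$ be the least integer such that
\[
(1+c/2)^J\ge\max\left\{2,\ \frac{4p\log(4/\kappa_p)}{c\log(1/\xi)}\right\}.
\]
Then $1\le J\le C_1\log(2p)$, where $C_1$ depends only on $K,\gamma,\lambda,\mu$. Apply Lemma~\ref{lem:early}. Its exceptional probability is at most $\Lambda s+9R\xi^m/(1-\xi)^2$, and its radius satisfies
\[
h/2=s\kappa_1^J/(192p)\ge K^{-m}(2p)^{-C}
\]
for a large enough $C$. If $l_J\ge L$, the proof is finished.

Otherwise, apply Lemma~\ref{lem:late} with the same $J$ and $h$. By \eqref{eq:stages}, $l_J\ge(1+c/2)^Jm\ge2m$, and
\[
l_{J+k}\ge l_J(1+ck/2)\ge m+(c/4)\,l_J(k+1).
\]
The choice of $J$ now gives $\xi^{l_{J+k}}\le\xi^m(\kappa_p/4)^{p(k+1)}$. By \eqref{eq:eta}, the probability \eqref{eq:late} is at most
\[
\frac{4R\xi^m}{1-\xi}\sum_{k\ge0}2^p4^{-p(k+1)}\le\frac{4R\xi^m}{1-\xi}.
\]
The two lemmas together give \eqref{eq:robust} on $B(\x,h/2)$, and their exceptional probabilities add up to the stated bound.
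\end{proof}

\section{Proofs of Corollary \ref{cor:ood} and Theorems \ref{thm:finite} and \ref{thm:slow}}\label{app:cons}

\begin{proof}[Proof of Corollary~\ref{cor:ood}]
For $\lambda\in(\gamma,1)$, put
\[
\xi=\max\{\gamma/\lambda,1/K\},\qquad\theta_\lambda=\frac{\log(1/\xi)}{\log(K/\xi)}.
\]
As $\lambda\uparrow1$, $\theta_\lambda$ tends to $\theta$. Fix $\lambda$ with $\theta_\lambda\ge\vartheta$, and fix $\mu$ with $\max\{\lambda,\xi\}<\mu<1$. Let $C_1$ be the constant of Theorem~\ref{thm:main}. Write $w=\Was(\widetilde D,D')$; we may assume that $w\le1$.

Couple $\x\sim\widetilde D$ and $\x'\sim D'$ optimally and independently of the seed. Then $\Prob[\|\x-\x'\|\ge r]\le w/r$. For $C_1\le m\le L$, Theorem~\ref{thm:main} bounds the probability in the corollary by
\begin{equation}\label{eq:ood}
C_1\Gamma(R+\Lambda)\xi^m+(2p)^{C_1}K^mw.
\end{equation}
Let $m$ be the largest integer in $[0,L]$ with $K^mw\le\xi^m$. Either $m=L$, or $(\xi/K)^{m+1}<w$ and hence $\xi^{m+1}<w^{\theta_\lambda}\le w^\vartheta$. In both cases,
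\[
\xi^m\le\mu^L+w^\vartheta/\xi.
\]
If $m\ge C_1$, substitute into \eqref{eq:ood}. If $m<C_1$, the last display bounds $\mu^L+w^\vartheta$ below by a positive constant, and the claim holds trivially for a large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\alpha=1$. Hoeffding's inequality gives $\eta_m\le\widehat\eta+\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. Let $J\ge1$ be the least integer with $l_J\ge L$. By \eqref{eq:stages}, $J\le C_1\log(2L/m)$ for some $C_1=C_1(K,\lambda,\mu)$. Lemma~\ref{lem:early} does not use \eqref{eq:D}. It gives robustness with radius $s\kappa_1^J/(96p)$, except with probability at most $\Lambda s+9J\eta_m$. These are the stated bounds for a large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Fix $\lambda\in(\gamma,\mu)$ and put $\xi=\gamma/\lambda$. By \eqref{eq:Da},
\[
\eta_l\le R\sum_{i\ge l}\xi^{i^\alpha}\le RS\,\xi^{l^\alpha/2},\qquad S=\sum_{i\ge0}\xi^{i^\alpha/2}<\infty.
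\]
Since $l_{k+1}\le2l_k$, the mean value theorem and \eqref{eq:stages} give $l_{k+1}^{1-\alpha}-l_k^{1-\alpha}\ge c'$, where $c'=(1-\alpha)c/4$. Therefore
\[
l_k^\alpha\ge\tfrac12\big(m^\alpha+(c'k)^{\alpha/(1-\alpha)}\big).
\]
Use \eqref{eq:init} and Lemma~\ref{lem:late} with $J=0$ and $h=s$. The conclusion holds with $r=s/2$, except with probability at most
\[
\Lambda s+\eta_m+4RS\,\xi^{m^\alpha/4}\sum_{k\ge0}\big(2\kappa_p^{-k-1}\big)^p\xi^{(c'k)^{\alpha/(1-\alpha)}/4}.
\]
The series converges because $\alpha/(1-\alpha)>1$, and it does not depend on $m$. The bound thus tends to zero as $m\to\infty$, uniformly in $L\ge m$. Choose $m$ so that it is at most $\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Common Ingredients}

The state is $\y_l=(w_l,v_l)$. Here $w_l$ lies in the closed unit disc of $\R^2$, which we identify with $\Cx$ to write formulas, and $v_l\in[0,R]$ is a constant supplied by the bias of layer $l$. We start from $\y_0=(0,R)$. If $\E|w_l|\le R\gamma^{l^\alpha}$, the intermediate value theorem provides $v_l$ with $\E\|\y_l\|=R\gamma^{l^\alpha}$. For $\alpha=1$, this gives \eqref{eq:CII} with equality. It therefore suffices to bound $\E|w_l|$.

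In (a), (c) and (d), each layer acts on $w$ in one of three ways:
\begin{itemize}
\item it applies an affine map with Lipschitz constant at most $K$;
\item it applies one of finitely many entire maps whose Jacobians have norm at most $1$ on the disc;
\item it outputs a fixed entire function of $\x$ times a number in $[0,1]$.
\end{itemize}
By continuity, the Jacobians in $\y$ have norm at most $K$ on a convex complex neighborhood of some fixed radius $\rho\le1$, and the Jacobians in $\x$ are bounded there. Both assumptions thus hold after a change of units that is common to the family. This change does not decrease errors and multiplies distances by a constant, so we work in the original units.

Since $K\gamma^4>1$, we can choose a rational number $\varsigma$ with
\[
\frac{\log(1/\gamma)}{\log K}<\varsigma<\frac14.
\]
Take an integer $T$ so large that $M=\lfloor K^{T-1}\rfloor$ satisfies $M\ge4$ and $M^{-\varsigma}\le\gamma^T$. A \emph{round} applies a map $\psi$ using $T$ layers: one layer computes $\psi(w)/M$, and $T-1$ layers multiply by $M^{1/(T-1)}\le K$. A \emph{power round} has $\psi(w)=w^M$, and a \emph{sine round} has $\psi(w)=\sin^2(\pi\operatorname{Re}w)$. In both cases, the Jacobian of $\psi/M$ has norm at most $1$ on the disc. No output within a round exceeds its last output in modulus.

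We also need an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:sine}
\E\sin^{2N}(\pi g\cos\varphi)\le C_0\,g\,N^{-1/4}
\end{equation}
for $g\in[0,1]$, integers $N\ge1$ and a uniform angle $\varphi$. If $g\le1/4$, the integrand is at most $\pi g\,2^{-(2N-1)/2}$, which suffices. If $g>1/4$, let $\Delta=\big|\,g|\cos\varphi|-1/2\,\big|$. The integrand equals $\cos^{2N}(\pi\Delta)\le e^{-N\Delta^2}$. The arcsine density of $\cos\varphi$ gives $\Prob[\Delta\le t]=O(\sqrt t)$, uniformly in $g>1/4$. Hence
\[
\E e^{-N\Delta^2}=\int_0^\infty e^{-t}\,\Prob\big[\Delta\le\sqrt{t/N}\big]\,dt=O(N^{-1/4}),
\]
which proves \eqref{eq:sine}.

\subsection{The Four Constructions}

\begin{proof}[Proof of (a)]
Let the input $t$ be uniform on $[0,2\pi]$, and set $v_l=0$ for $l\ge1$. The first layer outputs $e^{\ii t}$. It is followed by $j$ power rounds, a sine round and $j'$ power rounds, where
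\[
j'=\lceil4\varsigma L/T\rceil,\qquad j=\lfloor(L-1)/T\rfloor-j'-1.
\]
Any remaining layers leave $w$ unchanged. By \eqref{eq:sine}, $\E|w_L|\le C_0M^{-j'/4}\le C_0\gamma^L$. However, $w_L=1$ whenever $\cos(M^jt)=1/2$, and every input is within $2\pi M^{-j}$ of such a point. Since $4\varsigma<1$, $j$ grows linearly in $L$.
\end{proof}

\begin{proof}[Proof of (b)]
We run the sawtooth construction of \cite{telgarsky} at the amplitude $A=\gamma^L$. Let $t$ be uniform on $[0,1]$. The first layer outputs $At$. The next $j$ layers apply $w\mapsto|w-2^{-i}A|$ for $i=1,\dots,j$, each using two ReLU units. The result is uniform on $[0,2^{-j}A]$ and attains its maximum at every multiple of $2^{1-j}$.

The next layer applies $w\mapsto\max\{w-(1-A)2^{-j}A,0\}$. Its output is nonzero with probability $A$ and has maximum $2^{-j}A^2$. The remaining $L-j-2$ layers multiply by a common factor that brings this maximum to $1$. That factor is at most $K$ if $K^{L-j-2}\ge2^j\gamma^{-2L}$. Since $K\gamma^2>1$, this holds for large $L$ with $j=\lfloor c_1L\rfloor$ and a small $c_1>0$.

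At every layer, $\E|w_l|\le A\le\gamma^l$, so we can take $R=1$. Every input is within $2^{1-j}$ of a point where $w_L=1$.
\end{proof}

\begin{proof}[Proof of (c)]
Put $A=\gamma^{L^\alpha}$. A \emph{squaring block} consists of the layer $w\mapsto w^2/2$ and $\lceil\log(2/A)/\log K\rceil$ equal multiplications whose product is $2/A$. It maps $Az$ to $Az^2$ in $O(L^\alpha)$ layers, and its outputs have modulus at most $A$ when $|z|\le1$.

Let $t$ be uniform on $[0,2\pi]$. The first layer outputs $Ae^{\ii t}$. Apply $j$ blocks, then the layer $w\mapsto(A+w)/2$, and then $j'=\lceil\log_2A^{-2}\rceil$ blocks. With $N=2^{j'}$, the modulus is now $A|\cos(2^{j-1}t)|^N$. Its mean is
\[
A\binom{N}{N/2}2^{-N}\le AN^{-1/2}\le A^2.
\]
Finish with $\lceil\log(1/A)/\log K\rceil$ equal multiplications whose product is $1/A$, and leave $w$ unchanged afterwards.

At every layer, $\E|w_l|\le A\le\gamma^{l^\alpha}$, so we can take $R=1$. The construction uses $O(jL^\alpha+L^{2\alpha})$ layers. Since $2\alpha<1$, it fits for large $L$ with $j=\lfloor c_1L^{1-\alpha}\rfloor$ and a small $c_1>0$. Finally, $w_L=1$ at every multiple of $2\pi2^{-j}$.
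\end{proof}

\begin{proof}[Proof of (d)]
We confine the construction in (a) to a shrinking fraction of the instances. The resulting balance between escape and expansion is analogous to the one for chaotic repellers \cite{kantz}.

Choose $\varsigma$ close enough to its lower limit that $\varsigma/(1+\varsigma)<\vartheta$, and write $\varsigma=n/(2k)$ with positive integers $n,k$. Let $\x=(t,{\bf u})$ be uniform on $[0,2\pi]\times[-1,1]^n$, and put $U=\sum_iu_i^{2k}$. For $N\ge1$, scaling gives
\begin{equation}\label{eq:gate}
\E e^{-NU}\le N^{-\varsigma},\qquad\Prob[NU\le\log2]=c_1N^{-\varsigma}
\end{equation}
with $c_1>0$. The first bound uses $\int_0^\infty e^{-u^{2k}}du\le1$.

The first layer of network $j$ outputs $e^{\ii t-U}$. It is followed by $j$ power rounds, a sine round, and infinitely many power rounds. After $i\le j$ rounds, \eqref{eq:gate} gives $\E|w|\le M^{-\varsigma i}$. Put $g=e^{-M^jU}$. After $i>j$ rounds,
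\[
w=\sin^{2N}\big(\pi g\cos(M^jt)\big),\qquad N=M^{i-j-1}.
\]
By \eqref{eq:sine}, \eqref{eq:gate} and $\varsigma<1/4$, its mean is at most $C_0M^{-\varsigma(i-1)}$. A layer $l$ in round $i$ has $l\le1+Ti$. Therefore $\E|w_l|\le R\gamma^l$ at every layer, with $R=C_0\gamma^{-T-1}$ independent of $j$.

To define $D'_j$, take each instance with $g\ge1/2$ and move $t$ to the nearest point of $[0,2\pi]$ at which $g\cos(M^jt)=1/2$. Leave the other instances unchanged. The moved instances have probability $c_1M^{-\varsigma j}$, and each moves by at most $2\pi M^{-j}$. Hence
\[
\Was(D,D'_j)\le2\pi c_1M^{-(1+\varsigma)j}.
\]
On a moved instance the sine round outputs $1$, and $|w_l|\ge1/M$ at all later layers. The ratio in (d) is thus at least a positive constant times $M^{((1+\varsigma)\vartheta-\varsigma)j}$, which tends to infinity.
\end{proof}

\end{document}
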